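\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Labelling as a local problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cloud of points has a \textit{label}, in the sense of Lyons and Perez Arribas, if a linear functional of its features confines it to a region of small probability under a background noise. In this paper, we ask whether having a label is a local property. If any $k$ points of a cloud have a label at level $\delta$, at what level does the whole cloud have one?

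For polynomial features and uniform noise, and more generally for algebraic noise, we show that the level is at most $C\delta^{1-C/\log k}$. A Cantor set construction shows that the rate $1/\log k$ is optimal in this class. A power of $\delta$ is already lost for four monomials and uniform noise on a square. For arbitrary noise and $D$ features the level is $O(\delta+k^{-1/(D-2)})$, and this exponent is optimal too.
\end{abstract}

\section{Introduction}

A common way to look for structure in a large dataset is to examine small subsets of it first. This is how \citet{LPA} search for \textit{labels}, which are relationships between points that are hard to explain by noise. Given a feature map $\Phi$ and a probability measure $\mu$, they call a linear functional $f$ of the features a $(\mu,\delta)$-label for a cloud $\cC$ if $f(\cC)$ lies in an interval $I\ni 0$ with $\mu(f\in I)<\delta$. Their Algorithm 2 labels a small random subset and then enlarges it point by point.

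Our aim is to determine how much the labels of small subsets say about the labels of the cloud.

\subsection{Locality}

A label of a cloud is a label of each of its subsets. Suppose, conversely, that every subset with at most $k$ points has a $(\mu,\delta)$-label, which may change from one subset to another. Does the cloud have a label at a comparable level?

Write $\tau(\cC)$ for the infimum of the levels at which $\cC$ has a label, and $\tau_k(\cC)$ for the largest value of $\tau$ on a subset with at most $k$ points. We assume that the features span a space of dimension $D$ that contains the constants. Our main result concerns \textit{algebraic} noise (Definition \ref{def:algebraic}), which covers all polynomial features with uniform noise on a box. It states that
\begin{equation}\label{eq:main}
\tau(\cC)\leq C\,\tau_k(\cC)^{1-C/\log k}
\end{equation}
for all large $k$, where $C$ depends neither on the cloud nor on $k$. It also states that, for one fixed algebraic noise, $1/\log k$ is the true order of the loss in the exponent. Thus $e^{O(1/\epsilon)}$ points certify a label up to a factor $\delta^{-\epsilon}$, and exponentially many points can be necessary.

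Without assumptions on the noise the answer is different. For $D\geq3$ we prove
\begin{equation}\label{eq:general}
\tau(\cC)\leq (D+1)\,\tau_k(\cC)+C_D\,k^{-1/(D-2)},
\end{equation}
and we show that the order of the last term cannot be improved.

\subsection{Helly-type theorems}

Statements that pass from small subfamilies to a whole family are known as Helly-type theorems; see \citet{ADS} for a survey. The noiseless version of our question is classical \citep{MOTZKIN,DF}: if any $D$ points of a cloud lie in the zero set of a non-zero member of a $D$-dimensional function space, then so does the cloud.

The closest earlier results concern slabs measured by their \textit{width}. The coresets of \citet{AHV} show that boundedly many points determine the width of a cloud in every direction up to a factor $1+\epsilon$, also after a polynomial feature map. Related results are the quantitative Helly theorem of \citet{BKP} and the contraction theorems of \citet{LS}. In our setting, they give a small subset such that any slab containing it contains the cloud after a slight widening. However, labels are measured by \textit{probability}, and a slight widening can multiply the probability by an arbitrarily large factor. This happens, for instance, when $f$ has a flat critical point with a value just outside $I$. Our examples show that the constant-factor conclusion is in fact false for labels.

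Our question is also an approximate form of the problem of \citet{HOFFMAN} on Helly numbers relative to a non-convex set, and our examples follow his principle of looking for many points of that set in convex position. For one-sided polynomial inequalities, \citet{GHK} study the related question of how few points force a superlevel set to have large measure. We are not aware of an earlier bound of the form \eqref{eq:main} or \eqref{eq:general}.

\subsection{Outline of paper}

Section \ref{sec:thresholds} defines the threshold of a cloud, and observes that locality is easy to obtain if one may enlarge the feature map. We prove \eqref{eq:main} in Section \ref{sec:algebraic} and \eqref{eq:general} in Section \ref{sec:arbitrary}. Section \ref{sec:examples} contains the matching lower bounds and the example on the square.

\section{Thresholds}\label{sec:thresholds}

Let $\cX$ be an observation space with a probability measure $\mu$, the \textit{background noise}. Let $\Phi:\cX\to\R^D$ be a measurable feature map whose image spans $\R^D$. The space of potential labels is $\cF=\{\ell\circ\Phi:\ell \text{ linear}\}$, and we always assume that it contains the constants. A \textit{cloud} is a finite subset of $\cX$. The \textit{slab} of $f\in\cF$ is the set $\{|f|\leq1\}$.

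\begin{definition}[Threshold]
For $f\in\cF$ and a cloud $\cC$, set
$$V(f)=\mu(|f|\leq 1),\qquad P_\cC=\{f\in\cF: |f|\leq 1\text{ on }\cC\}.$$
The \textit{threshold} and the \textit{local thresholds} of $\cC$ are
$$\tau(\cC)=\inf_{f\in P_\cC}V(f),\qquad \tau_k(\cC)=\max_{\cB\subset\cC,\ |\cB|\leq k}\tau(\cB).$$
\end{definition}

Clearly $\tau_k\leq\tau$. The next proposition shows that $\tau$ has the meaning given to it in the introduction.

\begin{proposition}\label{prop:threshold}
If $f\in\cF$ and $I\supset f(\cC)$ is an interval, then $\tau(\cC)\leq\mu(f\in I)$. For $0<\delta<1$, the cloud $\cC$ has a $(\mu,\delta)$-label if and only if $\tau(\cC)<\delta$.
\end{proposition}

\begin{proof}
Let $[a,b]\subset I$ be the convex hull of $f(\cC)$. An affine function of $f$ has slab $\{a-\epsilon\leq f\leq b+\epsilon\}$. Letting $\epsilon\downarrow0$ gives the first claim and the direct implication. Conversely, any $f\in P_\cC$ with $V(f)<\delta$ is a label, with $I=[-1,1]$.
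\end{proof}

We will use Helly's theorem in the following form.

\begin{lemma}\label{lemma:helly}
If a convex set $W\subset\cF$ is disjoint from $P_\cC$, then it is disjoint from $P_\cB$ for some $\cB\subset\cC$ with $|\cB|\leq D+1$.
\end{lemma}

\begin{proof}
Apply Helly's theorem to $W$ and the convex sets $P_{\{x\}}$, $x\in\cC$.
\end{proof}

The difficulty is that $\{V\leq\delta\}$ is far from convex: an average of two functions can vanish where they have opposite signs. This difficulty disappears if products of features are allowed in the conclusion.

\begin{proposition}\label{prop:square}
Let $\cF^2$ be the span of the products $fg$ with $f,g\in\cF$, let $M=\dim\cF^2$, and let $\tau^{(2)}$ be the threshold with respect to $\cF^2$. Then $\tau^{(2)}(\cC)\leq(M+1)\,\tau_{M+1}(\cC)$ for every noise and every cloud.
\end{proposition}

\begin{proof}
Let $\delta>\tau_{M+1}(\cC)$ and $W=\conv\{f^2:f\in\cF,\ V(f)\leq\delta\}$. By Lemma \ref{lemma:helly} in $\cF^2$, some $g\in W$ satisfies $|g|\leq1$ on $\cC$. By Carath\'eodory's theorem, $g$ is a convex combination of $M+1$ squares $f_j^2$ with $V(f_j)\leq\delta$. Its slab is covered by the slabs of the $f_j$.
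\end{proof}

From now on, the cloud must be labelled with the same features as its subsets.

\section{Analysis of algebraic noise}\label{sec:algebraic}

\begin{definition}[Algebraic noise]\label{def:algebraic}
The noise $\mu$ is \textit{algebraic} for $\Phi$ if $\Phi_*\mu=\psi_*\tilde\mu$, where $\tilde\mu$ is a probability measure on a finite disjoint union $\Omega$ of compact boxes $\Omega_i\subset\R^{m_i}$, and both the density of $\tilde\mu$ and the map $\psi:\Omega\to\R^D$ are polynomial on each box.
\end{definition}

\begin{example}[Polynomial features]
Uniform noise on a box is algebraic for every polynomial feature map. This includes the conics on $[-1,1]^2$ used in the experiments of \citet{LPA}. Algebraic noise may also have atoms, since $\psi$ may be constant on a box.
\end{example}

In this section the noise is algebraic, $r\geq1$ is an integer that bounds the degree of $\psi$, and $C$ denotes constants that depend only on $\Phi$ and $\mu$. We regard $f=\ell\circ\Phi$ also as the function $\ell\circ\psi$ on $\Omega$, and we write $\mu$ for $\tilde\mu$. This does not change $V$.

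\subsection{Sublevel sets of $V$}

We need two known results. The first says that large polynomials have small slabs.

\begin{lemma}[\citealp{BG}]\label{lemma:remez}
If $p\neq0$ is a polynomial of degree at most $r$ on a box $R\subset\R^m$, then
$$\vol\{x\in R:|p(x)|\leq1\}\leq 4m\,\bigl(\sup\nolimits_R|p|\bigr)^{-1/r}\vol R.$$
\end{lemma}

\begin{theorem}[\citealp{CLR,DM}]\label{th:definable}
The volume of the members of a semialgebraic family of bounded sets, as a function of the parameter, is definable in the structure $\R_{\mathrm{an},\exp}$. This structure is o-minimal.
\end{theorem}

Since $V(f)$ is a sum of volumes of regions under the graph of the density, $V$ is definable. We will only use this through the following standard consequence of o-minimality.

\begin{lemma}\label{lemma:paths}
For every definable family of subsets of $\R^D$ there is $J\geq2$ with the following properties. Each member has at most $J$ connected components. Any two points of a component are joined, inside it, by a continuous path along which every affine functional is piecewise monotone with at most $J$ pieces.
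\end{lemma}

\begin{proof}
By the trivialisation and triangulation theorems \citep[Chapters 8 and 9]{DRIES}, a definable family of homeomorphisms identifies each member with one of finitely many unions of open simplices of a finite complex. In such a union, two points of a component are joined by a polygonal path through boundedly many barycentres. The images of these paths form a definable family, and so do their compositions with affine functionals. The monotonicity theorem and uniform finiteness \citep[Chapter 3]{DRIES} bound the number of monotone pieces.
\end{proof}

Since $\cF$ has finite dimension, there are finite sets $Y_i\subset\Omega_i$ with $\sup_{\Omega_i}|f|\leq C\max_{Y_i}|f|$ for all $f\in\cF$. Fix $0<\delta<1$. For each $i$, prescribe one of the $2|Y_i|+1$ conditions
$$f(y)\geq\delta^{-r}\quad(y\in Y_i),\qquad f(y)\leq-\delta^{-r}\quad(y\in Y_i),\qquad \max\nolimits_{Y_i}|f|\leq\delta^{-r}.$$
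The set of all $f$ with $V(f)\leq\delta$ that satisfy the prescribed conditions will be called a \textit{class}. There are at most $C$ classes, and they cover $\{V\leq\delta\}$.

Fix a class $U$, and let $\Omega'$ be the union of the boxes for which the last condition was prescribed. All the conditions are convex and the density is bounded, so Lemma \ref{lemma:remez} gives
\begin{equation}\label{eq:large}
\mu\{x\in\Omega\setminus\Omega':|f(x)|\leq1\}\leq C\delta\qquad\text{for all }f\in\conv U.
\end{equation}

Suppose that $\Omega'\neq\varnothing$. Let $\pi$ denote restriction to $\Omega'$. Give $\pi\cF$ the supremum norm, let $n\leq D$ be its dimension, and normalise volume so that its open unit ball $\mathbb{B}$ has volume $1$. A \textit{window} is an open simplex in $\pi\cF$ that contains a translate of $\mathbb{B}$. Every window has volume at least $1$, and $\pi U$ lies in a window of volume at most $C\delta^{-rD}$.

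\subsection{Estimating $\tau$}

The next lemma is the main step. If a cloud has no good label, then a few of its points confine the candidates to much smaller windows. The idea is that a short path of functions with small slabs cannot change sign on much of the noise unless it does so steeply. Hence the functions with large slabs can only fill thin simplices between the points of the path.

\begin{lemma}\label{lemma:zoom}
There are constants $C$, $J$ and $K_0$ such that the following holds whenever $K\geq K_0$ and $\tau(\cC)\geq K\delta$. For every window $E$ there is $\cB\subset\cC$ with $|\cB|\leq J(D+1)^2$ such that $E\cap\pi(U\cap P_\cB)$ is covered by at most $J$ windows, each of volume at most $(C/K)\vol E$.
\end{lemma}

\begin{proof}
The sets $U\cap\pi^{-1}E$ form a definable family, with $\delta$ and the vertices of $E$ as parameters. Take $J$ from Lemma \ref{lemma:paths}. Let $W$ be a component of $U\cap\pi^{-1}E$, and set $Q=P_\cC\cap\conv W$. It suffices to treat $W$ with $(D+1)^2$ points and at most one window. If $Q=\varnothing$, then Lemma \ref{lemma:helly} removes $W$ altogether, so assume that $Q\neq\varnothing$.

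\textit{The new window.} In the bounded open convex set $\pi Q+\mathbb{B}$, choose a simplex $T$ whose volume is at least half of the supremum over all such simplices. Every point of $\pi Q+\mathbb{B}$ has barycentric coordinates in $[-2,2]$ with respect to $T$. Let $E'$ be the set where all these coordinates exceed $-3$. It is a window that contains $\pi Q$, and $\vol E'=(3n+4)^n\vol T$.

The complement of $E'$ is a union of $n+1$ half-spaces $Z$, and each convex set $\pi^{-1}Z\cap\conv W$ is disjoint from $P_\cC$. Applying Lemma \ref{lemma:helly} to each of them, as in \citet[Lemma 2.29]{ADS}, we obtain a set $\cB$ of at most $(D+1)^2$ points with $\pi(W\cap P_\cB)\subset E'$. It remains to show that $\vol T\leq(C/K)\vol E$.

\textit{Changes of sign.} Each vertex of $T$ is within distance $1$ of a point of $\pi Q$. By Carath\'eodory's theorem, there are therefore $f_1,\ldots,f_L\in W$, with $L\leq(D+1)^2$, such that every $g\in T$ is within distance $1$ of $\pi q$ for some $q\in Q\cap\conv\{f_1,\ldots,f_L\}$. Set
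$$S=\{x\in\Omega': f_i(x)>1\text{ and }f_j(x)<-1\text{ for some }i,j\}.$$
A point of $\Omega'$ in the slab of $q$ lies in $S$ or in the slab of some $f_j$, and it satisfies $|g(x)|\leq2$. Since $V(q)\geq K\delta$, it follows from \eqref{eq:large} that, for $K_0$ large,
\begin{equation}\label{eq:expensive}
\mu\{x\in S:|g(x)|\leq2\}\geq(K-C-L)\delta\geq K\delta/2\qquad\text{for all }g\in T.
\end{equation}

For $x\in\Omega'$, let $N(x)>0$ be the length of the interval $\{g(x):g\in E\}$. Join $f_1,\ldots,f_L$ in order by paths in $W$ given by Lemma \ref{lemma:paths}, and apply $\pi$. Barycentric coordinates with respect to $E$ stay in $(0,1)$, so their total variation along the resulting path is at most $C$. Parametrise the path by this variation, as $(g_s)_{0\leq s\leq s_1}$ with $s_1\leq C$. Then $s\mapsto g_s(x)$ is $N(x)$-Lipschitz. If $x\in S$, this function crosses $[-1,1]$, and so it spends time at least $2/N(x)$ there. By Fubini's theorem,
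\begin{equation}\label{eq:sweep}
\int_S\frac{2\,d\mu(x)}{N(x)}\leq\int_0^{s_1}\mu\{x\in\Omega':|g_s(x)|\leq1\}\,ds\leq C\delta.
\end{equation}

\textit{Averaging.} We have $T\subset E+\mathbb{B}$, and this set lies in a translate of $2E$ because $E$ is a window. If a linear functional has a range of length $N$ on an $n$-dimensional convex body, then its distribution under the uniform measure has density at most $n/N$, as one sees by taking cones over a section. Hence $\vol\{g\in T:|g(x)|\leq2\}\leq C\vol E/N(x)$. Integrating \eqref{eq:expensive} over $T$ and using \eqref{eq:sweep},
$$\frac{K\delta}{2}\vol T\leq C\vol E\int_S\frac{d\mu(x)}{N(x)}\leq C\delta\vol E.\qedhere$$
\end{proof}

Iterating the lemma gives the upper bound in our main result.

\begin{theorem}\label{th:algebraic}
If the noise is algebraic, there are constants $C$ and $k_0$ such that
$$\tau(\cC)\leq C\,\tau_k(\cC)^{1-C/\log k}$$
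for every cloud $\cC\subset\cX$ and every $k\geq k_0$.
\end{theorem}

\begin{proof}
Let $h\geq1$ be an integer and $0<\delta<1$. Set $K=C_1\delta^{-rD/h}$, and suppose that $\tau(\cC)\geq K\delta$. The large constant $C_1$ will not depend on $h$ or $\delta$.

Let $U$ be a class. If $\Omega'=\varnothing$, then $\conv U$ is disjoint from $P_\cC$ by \eqref{eq:large}, and Lemma \ref{lemma:helly} gives a set $\cB$ of at most $D+1$ points with $U\cap P_\cB=\varnothing$.

Otherwise, start from a window of volume at most $C\delta^{-rD}$ that contains $\pi U$. Apply Lemma \ref{lemma:zoom} to it, then to each new window, and so on for $h$ rounds. This selects a set $\cB$ of at most $CJ^h$ points such that $\pi(U\cap P_\cB)$ is covered by windows of volume at most
$$C\delta^{-rD}(C/K)^h=C(C/C_1)^h<1.$$
There are no such windows, so again $U\cap P_\cB=\varnothing$.

Taking the union over the classes, we find at most $C_2J^h$ points of $\cC$ whose threshold is at least $\delta$. Therefore, if $k\geq C_2J^h$ and $\tau_k(\cC)<\delta<1$, then $\tau(\cC)<C_1\delta^{1-rD/h}$. Take $h=\lfloor\log(k/C_2)/\log J\rfloor$ and let $\delta\downarrow\tau_k(\cC)$. The case $\tau_k(\cC)=1$ is trivial.
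\end{proof}

\section{Analysis of arbitrary noise}\label{sec:arbitrary}

For a general noise, the number of components of $\{V\leq\delta\}$ need not be bounded. We will instead group the potential labels by the set on which they are large, using the packing lemma.

\begin{lemma}[\citealp{HAUSSLER}]\label{lemma:packing}
Suppose that a family of measurable sets has at most $Am^n$ traces on any $m\geq1$ points, where $n\geq1$. Then, for every probability measure $\mu$ and $0<\epsilon\leq1$, it has a subfamily of at most $C(A,n)\epsilon^{-n}$ sets such that each member $H'$ of the family satisfies $\mu(H'\triangle H)\leq\epsilon$ for some $H$ in the subfamily.
\end{lemma}

See \citet[Section 2]{EZRA} for the formulation in terms of traces. The lemma is usually stated for empirical measures. The general case follows by applying the law of large numbers to any finite $\epsilon$-separated subfamily.

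\begin{theorem}\label{th:arbitrary}
Let $D\geq3$. There is a constant $C_D$, depending only on $D$, such that for every noise, every cloud and every $k\geq1$,
$$\tau(\cC)\leq(D+1)\,\tau_k(\cC)+C_D\,k^{-1/(D-2)}.$$
\end{theorem}

\begin{proof}
Fix $x_0\in\cC$ and $\delta>\tau_k(\cC)$, and set $H_f=\{x:f(x)>f(x_0)\}$. The trace of $H_f$ on $m$ points is determined by the signs of $m$ linear forms on $\cF/\R$, a space of dimension $D-1$. Hence there are $O(m^{D-2})$ traces. For each set $H$ in the subfamily given by Lemma \ref{lemma:packing}, let
$$W_H=\{f\in\cF: V(f)\leq\delta,\ |f(x_0)|\leq1,\ \mu(H_f\triangle H)\leq\epsilon\}.$$
Outside a set of measure at most $\delta+\epsilon$, a function $f\in W_H$ satisfies $f>1$ on $H$ and $f<-1$ off $H$. By Carath\'eodory's theorem, $V\leq(D+1)(\delta+\epsilon)$ on $\conv W_H$.

Suppose that $\tau(\cC)>(D+1)(\delta+\epsilon)$. Then each $\conv W_H$ is disjoint from $P_\cC$. Let $\cB$ consist of $x_0$ and the points that Lemma \ref{lemma:helly} provides for all the sets $H$. No $f\in P_\cB$ has $V(f)\leq\delta$, so
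$$k<|\cB|\leq1+C\epsilon^{-(D-2)}.$$
This is false for $\epsilon=C'k^{-1/(D-2)}$ with $C'$ large. If this $\epsilon$ exceeds $1$, the claim is trivial. Letting $\delta\downarrow\tau_k(\cC)$ completes the proof.
\end{proof}

\section{Extremal examples}\label{sec:examples}

\subsection{A Cantor set of labels}\label{subsec:cantor}

The logarithm in Theorem \ref{th:algebraic} comes from the branching of the windows, so one may suspect that it is an artefact of the proof. We now show that the branching does occur.

Let $\mathcal{P}$ be the space of polynomials $p(t)$ of degree at most $14$. Let $\cX=\R\times\mathcal{P}$, with points $(w,p)$, and let $\cF$ be the space of affine functions on $\cX$, so that $D=17$. The noise $\mu$ is the mixture, with equal weights, of
\begin{enumerate}
\item an atom at $(0,0)$;
\item the law of $\bigl(1,\ z^{12}(t-s)^2-(t-s)^{14}\bigr)$, where $(s,z)\in[-1,2]\times[0,2]$ has density proportional to $z^{12}$;
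\item the law of $\bigl(1,\ y(t-s_1)^4(t-s_2)^8-(t-s_1)^8(t-s_2)^4\bigr)$, where $(s_1,s_2,y)\in[-1,2]^2\times[0,1]$ has density proportional to $y(s_1-s_2)^{10}$.
\end{enumerate}
This noise is algebraic. In this subsection, $c$ and $C$ are positive absolute constants.

Fix an integer $h\geq1$ and a small $\rho>0$. Starting from $[0,1]$, replace each interval by its two end intervals of relative length $\rho$, and do this $h$ times. Distinct intervals of level $j$ have length $\rho^j$ and are at least $\rho^{j-1}/2$ apart. The $2^h$ intervals of level $h$ will be called \textit{leaves}. Let $\nu_i$ be the uniform probability measure on the $i$th leaf, and set
$$\epsilon=\rho^{15h},\qquad Q=\conv\{(\nu_i+\nu_j)/2:i\neq j\}.$$
We regard measures as linear functionals on $\mathcal{P}$. For a linear functional $\theta$, set
$$\Gamma(\theta)=\mu\{(1,p):|\theta(p)|<1\}.$$
By Fatou's lemma, $\Gamma$ is lower semicontinuous.

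The next lemma says that the noise separates the leaves from their mixtures. At its own scale, a measure in $Q$ either has a heavy tail, which the second part of the noise detects, or looks like two atoms, which the third part detects.

\begin{lemma}\label{lemma:cantor}
If $\rho$ is small enough, then $\Gamma(\nu_i/\epsilon)\leq C\epsilon\log(1/\epsilon)$ for every $i$, and $\Gamma(2\nu/\epsilon)>c\epsilon\rho^{-1/74}$ for every $\nu\in Q$.
\end{lemma}

\begin{proof}
For a mixture $\nu$ of the $\nu_i$, write
$$M_j(s)=\nu\bigl((t-s)^j\bigr),\qquad A=\nu\bigl((t-s_1)^8(t-s_2)^4\bigr),\qquad B=\nu\bigl((t-s_1)^4(t-s_2)^8\bigr),$$
$$I_1(\nu)=\int_{-1}^2\frac{M_{14}(s)^{1/12}}{M_2(s)^{13/12}}\,ds,\qquad I_2(\nu)=\iint_{[-1,2]^2}(s_1-s_2)^{10}\,\frac{A\wedge B}{(A\vee B)^2}\,ds_1ds_2.$$
Let $d(s)$ be $\rho^h$ plus the distance from $s$ to the $i$th leaf. On that leaf we have $|t-s|\leq d(s)$, and $|t-s|\geq d(s)/8$ outside a proportion at most $2/7$ of it. So, for even $a,b\leq14$,
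\begin{equation}\label{eq:leaf}
c\,d(s_1)^ad(s_2)^b\leq\nu_i\bigl((t-s_1)^a(t-s_2)^b\bigr)\leq d(s_1)^ad(s_2)^b.
\end{equation}
In particular, $M_{14}$ and $A$ are at least $c\rho^{14h}\geq2\epsilon$ for every mixture.

\textit{Reduction to $I_1$ and $I_2$.} Let $y$ have density proportional to $y^\gamma$ on $[0,Y]$, and let $u\geq2\epsilon$ and $v>0$. Then
\begin{align*}
\mathbb{P}(|yv-u|<\epsilon)&\leq C\epsilon\,u^\gamma v^{-1-\gamma}\,\mathbf{1}_{u\leq2Yv},\\
\mathbb{P}(|yv-u|<\epsilon/2)&\geq c\epsilon\,u^\gamma v^{-1-\gamma}\,\mathbf{1}_{u\leq Yv}.
\end{align*}
For the second part of the noise, use this with $y=z^{12}$, $\gamma=1/12$, $Y=2^{12}$ and $(u,v)=(M_{14},M_2)$. Here $u\leq Yv$ always holds, because $|t-s|\leq2$. For the third part, use it with $\gamma=Y=1$ and $(u,v)=(A,B)$, and note that exchanging $s_1$ and $s_2$ exchanges $A$ and $B$. We obtain
\begin{equation}\label{eq:reduction}
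\Gamma(\nu/\epsilon)\leq C\epsilon\,(I_1+I_2),\qquad \Gamma(2\nu/\epsilon)\geq c\epsilon\,(I_1+I_2).
\end{equation}

\textit{Leaves.} For $\nu=\nu_i$, \eqref{eq:leaf} bounds the integrand of $I_1$ by $C/d(s)$. Since $|s_1-s_2|\leq d(s_1)+d(s_2)$, it bounds the integrand of $I_2$ by $C(d(s_1)\vee d(s_2))^{-2}$. Both integrals are at most $C\log(1/\epsilon)$, which proves the first claim.

\textit{Mixtures.} Let $\nu\in Q$ and $K=\rho^{-1/74}$. By \eqref{eq:reduction}, it is enough to assume that $I_1\leq K$ and to show that $I_2\geq cK$.

Let $\sigma$ be the standard deviation of $\nu$. No leaf has mass above $1/2$, so two independent samples lie in different leaves with probability at least $1/2$. Hence $\sigma\geq\rho^{h-1}/4$. Within distance $\sigma$ of the mean we have $M_2\leq2\sigma^2$, so some $s_0$ in this range satisfies $M_{14}(s_0)\leq2K^{12}\sigma^{14}$.

Change coordinates by $\xi=(t-s_0)/\sigma$, and change $s_1,s_2$ in the same way. The expression integrated in $I_2$, including $ds_1ds_2$, is invariant under this change. Now $\xi$ has variance $1$ and $\mathbb{E}\xi^{14}\leq K^{14}$. Let $\xi'$ be an independent copy of $\xi$. The Paley--Zygmund inequality gives $\mathbb{P}(|\xi-\xi'|>1)\geq1/(16K^4)$, and Markov's inequality gives $\mathbb{P}(|\xi|>K^2)\leq K^{-14}$. Thus
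\begin{equation}\label{eq:spread}
\mathbb{P}\bigl(|\xi-\xi'|>1,\ |\xi|\leq K^2,\ |\xi'|\leq K^2\bigr)\geq1/(32K^4).
\end{equation}

In the variable $t$, the range $|\xi|\leq\rho^{-1/2}$ has length $L=2\sigma\rho^{-1/2}\geq\rho^{h-1}/2$. Let $j\geq0$ be the smallest integer with $L\geq\rho^j/2$, so that $j<h$. The range meets at most one interval of level $j$, whose two children have length $\rho^{j+1}\leq2\rho L$. Put $\eta=\rho^{1/4}$. In the variable $\xi$, the part of the support with $|\xi|\leq\rho^{-1/2}$ is therefore covered by two intervals of length at most $4\eta^2\leq\eta/2$. By \eqref{eq:spread}, each of them has mass at least $1/(64K^4)$, and they contain points $a_1$ and $a_2$ respectively with $|a_1-a_2|>1$ and $|a_1|,|a_2|\leq K^2$.

Suppose that $\eta\leq|s_l-a_l|\leq2\eta$ for $l=1,2$. On the $l$th interval, the distance from $\xi$ to $s_l$ lies in $[\eta/2,3\eta]$, and its distance to $s_{3-l}$ lies in $[1/2,3K^2]$. The rest of the support contributes to $A$ or $B$ at most
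$$3^{12}\,\mathbb{E}\bigl[\xi^{12};|\xi|>\rho^{-1/2}\bigr]\leq C\rho K^{14}=CK^{14}\eta^4.$$
So $A$ and $B$ both lie between $cK^{-4}\eta^4$ and $CK^{16}\eta^4$. These pairs $(s_1,s_2)$ belong to the domain of integration, satisfy $|s_1-s_2|\geq1/2$, and form a set of area $4\eta^2$. Hence $I_2\geq cK^{-36}\eta^{-2}=cK$.
\end{proof}

We can now show that the rate in Theorem \ref{th:algebraic} is optimal.

\begin{theorem}\label{th:cantor}
Consider the features and the noise above. Let $k\geq1$ and $h=\lceil\log_2(k+1)\rceil$. There are arbitrarily small $\delta>0$ and clouds $\cC$ such that
$$\tau_k(\cC)\leq\delta\qquad\text{and}\qquad\tau(\cC)\geq\delta^{1-1/(1200h)}.$$
\end{theorem}

\begin{proof}
Let $\Lambda=c\epsilon\rho^{-1/74}=c\epsilon^{1-1/(1110h)}$, with $c$ from Lemma \ref{lemma:cantor}. The set $\{\theta:\Gamma(2\theta)>\Lambda\}$ is open and contains the compact convex set $Q/\epsilon$. So it contains an open polytope
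$$O=\{\theta:\theta(q_j)<b_j\text{ for }j=1,\ldots,m\}\supset Q/\epsilon,$$
where $q_j\in\mathcal{P}$ and $b_j\in\R$. For a small $\kappa>0$, let $\cC$ consist of $(1/2,0)$, $(3/2,0)$ and the points $(\kappa b_j,\kappa q_j)$.

Consider the $2^h$ sets
$$S_i=\{(w,p):0<w-\nu_i(p)/\epsilon<2\}.$$
They miss the atom, so $\mu(S_i)=\Gamma(\nu_i/\epsilon)\leq\delta:=C\epsilon\log(1/\epsilon)$. Each inequality defining $O$ fails for at most one $\nu_i/\epsilon$, because it holds at all their pairwise midpoints. Hence, if $\kappa$ is small, each point of $\cC$ lies outside at most one $S_i$. Since $k<2^h$, any $k$ points lie in a common $S_i$. Proposition \ref{prop:threshold} gives $\tau_k(\cC)\leq\delta$.

Now let $f\in P_\cC$ with $V(f)<1/3$. Its slab misses the atom, so we may assume that $f(0,0)>1$. The linear function $f(0,0)-f$ is then positive on $\cC$. Positivity at $(1/2,0)$ shows that it is a positive multiple of $w-\theta(p)$ for some $\theta$. Positivity at the points $(\kappa b_j,\kappa q_j)$ shows that $\theta\in O$. The slab of $f$ contains $(1/2,0)$ and $(3/2,0)$, so it contains every $(1,p)$ with $|\theta(p)|\leq1/2$. Thus $V(f)\geq\Gamma(2\theta)>\Lambda$.

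It follows that $\tau(\cC)\geq\Lambda\wedge\frac13$, which exceeds $\delta^{1-1/(1200h)}$ once $\rho$ is small.
\end{proof}

\subsection{Uniform noise on a square}

The previous noise is singular, and the clouds need not lie in its support. Neither feature is needed to lose a power of $\delta$.

\begin{theorem}\label{th:square}
Let $\mu$ be uniform on $\cX=[0,1]^2$, and let $\Phi(x,y)=(1,x^3,x^2y,x^3y)$. For every $k\geq1$ there are arbitrarily small $\delta>0$ and clouds $\cC$ such that
$$\tau_k(\cC)\leq\delta\qquad\text{and}\qquad\tau(\cC)\geq\delta^{1-1/(13k+13)}.$$
\end{theorem}

\begin{proof}
Let $\epsilon$ be a small power of $1/2$, and set $\Delta=\epsilon^{12}$. The cloud consists of $(0,0)$, $(1,0)$, $(\epsilon^2,\Delta)$, $(2\epsilon^2,\Delta)$, and the points $(x,\Delta x^2)$ for which $x\in[\epsilon^3,\epsilon^2]$ is a power of $1/2$.

\textit{Subsets.} Given $k$ points of $\cC$, some interval $(a,b)\subset[\epsilon^3,\epsilon^2]$ with $a/b=\epsilon^{1/(k+1)}$ contains none of their first coordinates. Set
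$$f=1-x^3+\frac{x^2y\,(b-x)}{8\Delta ab}.$$
The last term lies in $[0,x^3]$ at points of $\cC$ with $x\leq a$, and in $[-1,0]$ at points of $\cC$ with $x\geq b$. So the slab of $f$ contains the $k$ points. On this slab we have $y|x-b|\leq A:=16\Delta a/b$. Hence
$$\tau_k(\cC)\leq\delta:=2A\bigl(1+\log(1/A)\bigr)=\Delta^{1+1/(12k+12)-o(1)}.$$
It is therefore enough to prove that $\tau(\cC)\geq\Delta/512$.

\textit{The whole cloud.} Up to sign, any $f\in P_\cC$ has the form
$$f=1-\alpha(1-x^3)-\beta x^3+x^2y\,g(x),$$
with $\alpha\in[0,1]$, $\beta\in[0,2]$ and $g$ affine. At points of $\cC$ we have
\begin{equation}\label{eq:cloud}
-2\leq x^2y\,g(x)\leq\alpha+\beta x^3.
\end{equation}
Conversely, a point with $x\leq1/2$ lies in the slab of $f$ if
$$\text{(i)}\ \ x^2y|g(x)|\leq(\alpha+\beta x^3)/2,\qquad\text{or}\qquad\text{(ii)}\ \ -1/2\leq x^2y\,g(x)\leq0.$$
Let $G=|g(\epsilon^2)|\vee|g(2\epsilon^2)|$, so that $|g(x)|\leq3G\,(1\vee x/\epsilon^2)$ on $[0,1]$.

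Suppose first that $G$ is attained where $g\geq0$. Then \eqref{eq:cloud} gives $G\Delta\epsilon^4\leq\alpha+8\beta\epsilon^6$. If $\alpha\geq G\Delta\epsilon^4/2$, then (i) holds for $x\leq\epsilon^8/4$. Otherwise $\beta\geq G\Delta/(16\epsilon^2)$, and (i) holds on $[1/4,1/2]\times[0,\Delta/96]$. In both cases $V(f)\geq\Delta/384$.

Suppose now that $G$ is attained where $g<0$, so that $G\leq2/(\Delta\epsilon^4)$. If $g(0)\leq0$, then (ii) holds for $x\leq\epsilon^8/4$. Otherwise $g(x)=\lambda(x_0-x)$, with $0<x_0<2\epsilon^2$ and $0<\lambda\leq4/(\Delta\epsilon^6)$. For $z\in[x_0,1/4]$, condition (ii) holds when $z\leq x\leq2z$ and $y\leq1/(16\lambda z^3)$. Thus
\begin{equation}\label{eq:box}
V(f)\geq z\wedge\frac1{16\lambda z^2}.
\end{equation}
If $x_0\leq2\epsilon^3$, then $z=2\epsilon^3$ gives $V(f)\geq\Delta/256$. If not, $\cC$ has a point $(x_1,\Delta x_1^2)$ with $x_0/4<x_1\leq x_0/2$, and \eqref{eq:cloud} gives $\Delta x_1^4\lambda x_0/2\leq\alpha+2x_1^3$. When $\alpha\geq\Delta x_1^4\lambda x_0/4$, condition (i) holds for $x\leq\Delta/3$. In the remaining case $\lambda x_0^2\leq32/\Delta$, and \eqref{eq:box} with $z=x_0$ gives $V(f)\geq\Delta/512$.
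\end{proof}

\subsection{Noise with many atoms}

Finally, we show that the last term in Theorem \ref{th:arbitrary} has the right order.

\begin{theorem}\label{th:atoms}
Let $D\geq3$, $n=D-2$ and $k\geq1$. For affine features on $\R^{D-1}$, there are a noise and a cloud with
$$\tau_k(\cC)=0\qquad\text{and}\qquad\tau(\cC)\geq k^{-1/n}/(46n).$$
\end{theorem}

\begin{proof}
Identify $\cX=\R^{n+1}$ with the space of affine functions $x(\theta)$ of $\theta\in\R^n$. A linear functional on $\cX$ either vanishes on the constants or is a multiple of the evaluation at some $\theta$. Set
$$m=\lfloor k^{1/n}\rfloor+1,\qquad a=\frac12-\frac1{8n},\qquad b=\frac14,\qquad \lambda=na+b.$$
Let $\eta>0$ be small in terms of $m$ and $n$. The noise is uniform on the points
$$2,\qquad \frac{\theta_l-i+\lambda\eta i^2}{a}\quad(l\leq n,\ |i|\leq5m),\qquad\frac{\theta_1+\cdots+\theta_n-s-\lambda}{b}\quad(|s|\leq5nm),$$
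where $i$ and $s$ are integers. There are at most $23nm\leq46nk^{1/n}$ of these atoms. The cloud consists of $\pm1$, the points $\pm\theta_l/(2m)$, and the points $\pm x_j$ for $j\in\{-5m,\ldots,5m\}^n$, where
$$x_j(\theta)=1+\eta\bigl(2\langle j,\theta-a\mathbf{1}\rangle-|j|^2+1/2\bigr).$$
If $\theta=j+a\mathbf{1}+\xi$ with $\xi=O(\eta)$, then
\begin{equation}\label{eq:values}
x_{j'}(\theta)=1+\eta\bigl(|j|^2-|j-j'|^2+1/2\bigr)+O(\eta^2).
\end{equation}

\textit{The whole cloud.} We claim that every slab containing $\cC$ contains an atom. Such a slab contains $0$, so it contains the atom $2$ if its linear part vanishes on the constants. Otherwise it contains a set $\{x:|x(\theta)|\leq H\}$ with $H=\max_{x\in\cC}x(\theta)\geq1$.

Suppose that this set has no atom. Then $H<2$, so $|\theta_l|<4m$ for all $l$. Let $j_l$ be the largest integer $i\in[-5m,5m]$ with $i-\lambda\eta i^2\leq\theta_l$, and write $\theta=j+a\mathbf{1}+\xi$. The atoms with $i=j_l+1$ give $\xi_l<1/(4n)$. The atoms with $i=j_l$ and with $s=\sum_lj_l$ then give
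\begin{equation}\label{eq:hole}
\xi_l>a(H-1)-\lambda\eta j_l^2\quad(l\leq n),\qquad \sum\nolimits_l\xi_l<-b(H-1).
\end{equation}
Hence $\xi=O(\eta)$ and $H<1+\eta|j|^2$. By \eqref{eq:values}, this contradicts $H\geq x_j(\theta)$.

\textit{Subsets.} Since $k<m^n$, any $k$ points of $\cC$ omit both $x_j$ and $-x_j$ for some $j\in\{1,\ldots,m\}^n$. Take
$$H=1+\eta\bigl(|j|^2-1/4\bigr),\qquad\xi_l=a(H-1)-\lambda\eta j_l^2+\frac{\lambda\eta}{8n},\qquad\theta=j+a\mathbf{1}+\xi.$$
By \eqref{eq:values}, the slab $\{x:|x(\theta)|\leq H\}$ contains $\cC\setminus\{\pm x_j\}$. The inequalities \eqref{eq:hole} hold, so it misses the $n+1$ atoms they refer to. All the other atoms satisfy $|x(\theta)|>H$ when $\eta=0$, and hence also for small $\eta$. So this slab has measure zero.
\end{proof}

\section{Conclusion}

We have asked to what extent the labels of small subsets force a label on a cloud, and the answer depends on what is kept fixed. If products of features may be added, then boundedly many points suffice, with a constant loss and for any noise (Proposition \ref{prop:square}). If the features are fixed and the noise is arbitrary, then the subsets needed for a constant loss at level $\delta$ have size of order $\delta^{-(D-2)}$ (Theorems \ref{th:arbitrary} and \ref{th:atoms}). Algebraic noise lies in between: subsets of size $k$ determine the threshold up to a factor $\delta^{-O(1/\log k)}$, and this rate is attained (Theorems \ref{th:algebraic} and \ref{th:cantor}).

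These rates are optimal over the respective classes, and a particular feature map may behave better. For the four monomials of Theorem \ref{th:square}, our results place the loss in the exponent between $c/k$ and $C/\log k$. For conics with uniform noise on a square, Theorem \ref{th:algebraic} applies, but we do not know whether any power of $\delta$ has to be lost.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2004)]{AHV}
P.~K. Agarwal, S.~Har-Peled and K.~R. Varadarajan. Approximating extent measures of points. \textit{Journal of the ACM}, 51:606--635, 2004.

\bibitem[Amenta et~al.(2015)]{ADS}
N.~Amenta, J.~A. De~Loera and P.~Sober\'on. Helly's theorem: new variations and applications. arXiv:1508.07606, 2015.

\bibitem[B\'ar\'any et~al.(1982)]{BKP}
I.~B\'ar\'any, M.~Katchalski and J.~Pach. Quantitative Helly-type theorems. \textit{Proceedings of the American Mathematical Society}, 86:109--114, 1982.

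\bibitem[Brudnyi and Ganzburg(1973)]{BG}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \textit{Mathematics of the USSR-Izvestiya}, 7:345--356, 1973.

\bibitem[Comte et~al.(2000)]{CLR}
G.~Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \textit{Illinois Journal of Mathematics}, 44:884--888, 2000.

\bibitem[Deza and Frankl(1987)]{DF}
M.~Deza and P.~Frankl. A Helly type theorem for hypersurfaces. \textit{Journal of Combinatorial Theory, Series A}, 45:27--30, 1987.

\bibitem[van den Dries(1998)]{DRIES}
L.~van den Dries. \textit{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[van den Dries and Miller(1994)]{DM}
L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \textit{Israel Journal of Mathematics}, 85:19--56, 1994.

\bibitem[Ezra(2014)]{EZRA}
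E.~Ezra. Shallow packings in geometry. arXiv:1412.5215, 2014.

\bibitem[Gonz\'alez-Maz\'on et~al.(2023)]{GHK}
P.~Gonz\'alez-Maz\'on, A.~Hubard and R.~Karasev. Weak $(1-\epsilon)$-nets for polynomial superlevel sets. arXiv:2308.14060, 2023.

\bibitem[Haussler(1995)]{HAUSSLER}
D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \textit{Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.

\bibitem[Hoffman(1979)]{HOFFMAN}
A.~J. Hoffman. Binding constraints and Helly numbers. \textit{Annals of the New York Academy of Sciences}, 319:284--288, 1979.

\bibitem[Langberg and Schulman(2009)]{LS}
M.~Langberg and L.~J. Schulman. Contraction and expansion of convex sets. \textit{Discrete \& Computational Geometry}, 42:594--614, 2009.

\bibitem[Lyons and Perez~Arribas(2018)]{LPA}
T.~Lyons and I.~Perez~Arribas. Labelling as an unsupervised learning problem. arXiv:1805.03911, 2018.

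\bibitem[Motzkin(1955)]{MOTZKIN}
T.~S. Motzkin. A proof of Hilbert's Nullstellensatz. \textit{Mathematische Zeitschrift}, 63:341--344, 1955.

\end{thebibliography}

\end{document}
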